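# On Low-Norm Interpolation Learning with Arbitrary Norms and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Sutherland and Srebro proved that, in one Gaussian regression model, the worst interpolator with $\alpha$ times the minimal Euclidean norm has limiting risk $\alpha^2\sigma^2$. We ask which features of that model are needed. For every norm and every Gaussian covariance, at bounded signal-to-noise ratio, we show that consistency of the minimal-norm interpolator alone implies the upper bound $\alpha^2\sigma^2$. Equality holds when the signal is at least as strong as the noise, and, for uniformly convex norms, whenever the signal does not vanish. Without consistency, we prove a sharp replacement: on the scale $\operatorname{arcosh}(\sqrt{\text{risk}}/\sigma)$, enlarging the norm by a factor $\alpha$ costs at most $\operatorname{arcosh}\alpha$, up to an explicit correction for shrinkage and a remainder of the optimal order $n^{-1/2}$.

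## 1 Introduction

A linear predictor can fit noisy labels exactly and still approach the Bayes risk $\sigma^2$ [4]. Nagarajan and Kolter [9] questioned whether uniform convergence can explain learning in such high-dimensional problems. Zhou, Sutherland and Srebro [14] showed that it can, if attention is restricted to predictors with zero training error. In their "junk features" model, the largest risk of an interpolator with at most $\alpha$ times the minimal Euclidean norm tends to $\alpha^2\sigma^2$.

Koehler et al. [7] extended the upper bound to other norms and covariances under effective-rank conditions, and later work treated nonzero training error and other losses [15, 16, 17]. These conditions are sufficient for consistency but not necessary. They miss, for example, isotropic basis pursuit in polynomial dimension [12]. Many recent results instead analyze the exact minimizer by geometric or duality methods [1, 5, 8]. This leaves open whether the minimizer can be consistent while the $\alpha^2\sigma^2$ bound fails.

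We show that for Gaussian data it cannot. For any norm, consistency is *equivalent* to a uniform convergence bound with the constant found in [14] (Corollary 3.2). Our main result, Theorem 4.1, gives sharp conditions under which the worst-case risk equals $\alpha^2\sigma^2$, together with sharp upper and lower bounds for inconsistent problems. Its upper bounds come from a finite-sample comparison between all low-norm interpolators and the minimal one (Theorem 4.2). No effective rank, covariance splitting or Gaussian width appears in these statements.

## 2 Problem setting

We observe $n$ independent samples from the following model.

**Setting A.** $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $p\ge n$ and $\Sigma\succ0$. The label is $\langle w^*,x\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

The junk features model of [14] will supply our extremal examples.

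**Setting B.** In Setting A, $\Sigma=\operatorname{diag}(I_{d_S},\frac{\lambda}{d_J}I_{d_J})$ and $w^*$ is supported on the first block. We write $w=(w_S,w_J)$.

Write the sample as $Y=Xw^*+E$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an **arbitrary** norm on $\mathbb R^p$, and $\langle u,v\rangle_\Sigma=u^{\mathsf T}\Sigma v$. The population and empirical risks are
$$L(w)=\sigma^2+\|w-w^*\|_\Sigma^2,\qquad L_{\mathbf S}(w)=\tfrac1n|Y-Xw|^2 .$$
Let $\hat w$ be any measurable choice of interpolator minimizing $\|\cdot\|$. We study
$$\mathcal R(\alpha)=\sup\{L(w):\ \|w\|\le\alpha\|\hat w\|,\ L_{\mathbf S}(w)=0\},\qquad\alpha\ge1 .$$

Put $s=\|w^*\|_\Sigma$ and write $w^*=sb$ with $\|b\|_\Sigma=1$. If $w^*=0$, any such $b$ may be chosen. The *error profile* of $w$ is
$$\rho(w)=\Big(\sigma,\ t(w),\ \sqrt{\|w^*-w\|_\Sigma^2-t(w)^2}\Big),\qquad t(w)=\langle w^*-w,b\rangle_\Sigma .$$
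Its entries are the noise, the error along the signal, and the remaining error. Thus $|\rho(w)|^2=L(w)$.

**Relationship to previous results.** Theorem 4.1 of [14] states that $\lim_n\lim_{d_J}\mathbb E\,\mathcal R(\alpha_n)=\alpha^2\sigma^2$ when $\alpha_n\to\alpha$, for the Euclidean norm in Setting B with fixed $d_S$ and $\lambda=o(n)$. The bounds of [7, 15] are expressed through Gaussian widths, and give $\alpha^2\sigma^2$ once the width has been shown to match $\|\hat w\|$. Localized widths are also known to capture the risk of constrained empirical risk minimizers [15, 16]. We argue in the opposite direction, from the risk of the minimizer to a bound on every ball. Yang, Bai and Mei [13] compute the analogue of $\mathcal R(\alpha)$ in a particular random feature model.

## 3 Uniform convergence from consistency

Our first bound covers all predictors and depends on the norm only through $\hat w$ and the ratio $\alpha(w)=\|w\|/\|\hat w\|$.

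**Theorem 3.1.** *For each $K\ge1$ there is $C$ such that, in Setting A with $s\le K\sigma$, with probability at least $1-\delta$ every $w\in\mathbb R^p$ satisfies*
$$\sqrt{L(w)}\le\sqrt{L_{\mathbf S}(w)}+\frac{\big\langle\rho(\hat w),\,\rho(w)+(\alpha(w)-1)\rho(0)\big\rangle}{\sqrt{L(\hat w)}}+C\Big(\frac{\log(2/\delta)}n\Big)^{1/4}\Big(\sqrt{L(w)}+\sigma\alpha(w)\Big).$$

*Proof sketch.* The residuals of the predictors in a norm ball generate a convex cone. We choose the radius so that its statistical dimension [2] slightly exceeds $n$. Projecting a Gaussian vector onto this one cone gives a supporting hyperplane that, by homogeneity, controls every ball. Gordon's inequality transfers this control to the sample. Evaluating the result at $\hat w$ identifies its unknown coefficients. ∎

Full proofs of all results are in the appendices.

**Corollary 3.2.** *Consider a sequence of problems in Setting A with arbitrary norms, $\sigma$ fixed and $s$ bounded. Then $L(\hat w)\to\sigma^2$ in probability if and only if, for some $\epsilon_n\to0$ and with probability tending to one,*
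$$\sqrt{L(w)}\le(1+\epsilon_n)\Big(\sqrt{L_{\mathbf S}(w)}+\sigma\frac{\|w\|}{\|\hat w\|}\Big)\qquad\text{for all }w .$$

*Proof.* Under consistency, $\rho(\hat w)/\sqrt{L(\hat w)}\to(1,0,0)$. The middle term in Theorem 3.1 is then $\sigma\alpha(w)+o_P(1)\big(\sqrt{L(w)}+\sigma\alpha(w)\big)$, uniformly in $w$, and we rearrange. For the converse, take $w=\hat w$. ∎

By (11) below, $\|\hat w\|$ can be replaced here by a deterministic sequence. Consistency therefore always comes with a tight optimistic rate over fixed norm balls.

## 4 The worst low-norm interpolator

**Theorem 4.1.** *Consider a sequence of problems in Setting A in which $p$, $\Sigma$, $w^*$ and the norm may all vary with $n$. Suppose that $\sigma$ is fixed, $s\to s_\infty<\infty$, and $L(\hat w)\to\ell<\infty$ in probability. Let $1\le\alpha_n\to\alpha<\infty$.*

*(i) If $\ell=\sigma^2$, then*
$$\min\{\alpha^2\sigma^2,\ \sigma^2+(\alpha+1)^2s_\infty^2\}-o_P(1)\ \le\ \mathcal R(\alpha_n)\ \le\ \alpha^2\sigma^2+o_P(1).$$
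*In particular, $\mathcal R(\alpha_n)\to\alpha^2\sigma^2$ in probability if $s_\infty\ge\sigma$. The same limit holds for every $s_\infty>0$ if the norms are uniformly convex with a common modulus.*

*(ii) For any $\ell$, if $\|b\|/\|\hat w\|\to0$ in probability, then*
$$\alpha^2\ell-o_P(1)\ \le\ \mathcal R(\alpha_n)\ \le\ \Big(\alpha\sqrt\ell+\sqrt{(\alpha^2-1)(\ell-\sigma^2)}\Big)^2+o_P(1).$$

The uniformly convex case includes the Euclidean norm, and the $\ell_q$ and Schatten-$q$ norms for fixed $1<q<\infty$. Part (i) also applies to basis pursuit with $\Sigma=I$, $p=n^2$, $w^*=(1,0,\dots,0)$ and $\sigma\le1$, which is consistent by [12].

The hypothesis of (ii) says that fitting the signal takes much less norm than fitting the sample. Under it, the limit $\alpha^2\sigma^2$ holds *if and only if* $\hat w$ is consistent. The model of [14], with $d_S\ge1$ and $d_J$ growing fast enough, satisfies this hypothesis with $\ell=\sigma^2$. We thus recover their limit, in probability rather than in mean.

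### 4.1 A finite-sample comparison

Define $\theta(w)\ge0$ by
$$\sqrt{L(w)}=\sigma\cosh\theta(w),\qquad\text{equivalently}\qquad\|w-w^*\|_\Sigma=\sigma\sinh\theta(w).$$
Call a problem *$K$-bounded* if $s\le K\sigma$ and $\Pr(L(\hat w)\le K^2\sigma^2)\ge\frac12$.

**Theorem 4.2.** *For each $K\ge1$ there is $C$ with the following property. Take any $K$-bounded problem in Setting A, any $\alpha\in[1,K]$, and any $\delta\in(0,1)$ with $n\delta\ge C$. Put*
$$\bar\alpha=1+(\alpha-1)\Big(1+\frac{\langle w^*,w^*-\hat w\rangle_\Sigma}{\sigma^2}\Big).$$
*With probability at least $1-\delta$, we have $\bar\alpha\ge1$, and every interpolator with $\|w\|\le\alpha\|\hat w\|$ satisfies*
$$|\theta(w)-\theta(\hat w)|\le\operatorname{arcosh}\bar\alpha+\frac C{\sqrt{n\delta}} .$$

The theorem transfers rates as well as limits. Suppose $\hat w$ has excess risk of order $\sigma^2r_n$, where $1/n\ll r_n\le1$. Then all interpolators with $\alpha-1=o(r_n)$ have the same excess risk, up to a factor $1+o_P(1)$.

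*Proof sketch for Theorems 4.1 and 4.2.* High-probability Gaussian comparison locates the minimal norm to relative accuracy $n^{-1/2}$, which locates the risk only to accuracy $n^{-1/4}$. We instead construct two optimization values $U\le V$ from the *same* sample. The value $U$ controls all predictors, and $V$ certifies that a low-norm interpolator exists. Applied in expectation, Gordon's inequality gives $\mathbb E(V-U)=O(1/n)$, because the first-order fluctuations cancel. Markov's inequality then yields Theorem 4.2.

For the lower bounds, we rotate the noise vector into the signal column of the design. This preserves the law of the sample. Combinations of minimal-norm interpolators for rotated samples give exact interpolators of the original sample with high risk. ∎

### 4.2 Sharpness

**Proposition 4.3.** *Setting B contains sequences of problems that attain, for every $\alpha\ge1$:*

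*(a) the upper bound of Theorem 4.1(ii), for each $\ell>\sigma^2$;*

*(b) the lower bound of Theorem 4.1(ii), for each $\ell>\sigma^2$;*

*(c) the lower bound of Theorem 4.1(i), for each $s_\infty>0$.*

*Moreover, (d) the remainder in Theorem 4.2 cannot be replaced by $o_P(n^{-1/2})$ for any fixed $\alpha>1$.*

By (c), $s_\infty\ge\sigma$ is the exact threshold for the limit $\alpha^2\sigma^2$ to hold for all norms and all $\alpha$. Example (a) reduces to least squares with proportionally many features. For that problem, [15] already gives an upper bound of the same algebraic form. Theorem 4.1(ii) shows that it is the worst case over all norms and covariances.

## 5 Discussion

In Gaussian linear regression with bounded signal-to-noise ratio, uniform convergence of interpolators accounts for every case of consistent minimal-norm interpolation. Any proof of consistency, by any method, now yields the bound of [14] for all larger balls.

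Our limits hold in probability, and the dependence on $\delta$ in Theorem 4.2 is polynomial. For inconsistent problems we identify the extreme possible values of $\mathcal R(\alpha)$, but not its value for a given norm. The proofs use Gaussianity throughout, and the examples in [5, 17] suggest that other designs will need further assumptions.

## A Proofs for Section 3

In both appendices we rescale so that $\sigma=1$ and assume $s\le K$. The constants $c,C>0$ depend only on $K$ and may change between occurrences. We use freely that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

Choose a square matrix $Q$ with $Q^{\mathsf T}Q=\Sigma$ and $Qb=(1,0,\dots,0)$. Set
$$G=[E,\ XQ^{-1}],\qquad e(w)=(1,\ Q(w^*-w))\in\mathbb R^{p+1},$$
with coordinates numbered from $0$. Then $G$ has independent standard Gaussian entries and $Y-Xw=Ge(w)$. Define $\pi(e)=(e_0,e_1,|(e_2,\dots,e_p)|)$. This map preserves length, is $1$-Lipschitz, and satisfies
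$$\pi(e(w))=\rho(w),\qquad\langle e,e'\rangle\le\langle\pi(e),\pi(e')\rangle .$$
Let $g\in\mathbb R^{p+1}$, $h\in\mathbb R^n$ and $z\in\mathbb R$ be standard Gaussian, independent of each other and of $G$.

**Lemma A.1** (Gordon [6]; see also [10]). *Let $u$ and $e$ range over compact sets, let $\psi(u,e)$ be continuous, and put*
$$\Phi=\frac{u^{\mathsf T}Ge+z|u||e|}{\sqrt n}+\psi,\qquad\phi=\frac{|e|\langle h,u\rangle-|u|\langle g,e\rangle}{\sqrt n}+\psi .$$
*Then $\min_e\max_u\Phi$ stochastically dominates $\min_e\max_u\phi$, and $\max_u\min_e\Phi$ is stochastically dominated by $\max_u\min_e\phi$.*

The second statement is the first after a change of sign and an exchange of variables. Neither requires convexity.

### A.1 The cone of residuals

For $0<B<\infty$, let $\mathcal C_B=\{te(w):t\ge0,\ \|w\|\le B\}$, and let $\mathcal C_\infty=\{e:e_0\ge0\}$. These are closed convex cones. Write $\Pi_B$ for the Euclidean projection onto $\mathcal C_B$, and $d(B)=\mathbb E|\Pi_Bg|^2$ for its statistical dimension [2]. For finite $B$,
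$$|\Pi_Bg|=\max_{\|w\|\le1}\frac{\langle g,e(Bw)\rangle_+}{|e(Bw)|}.$$
Hence $d$ is continuous and nondecreasing, with limits $\frac12$ at zero and $d(\infty)=p+\frac12$ at infinity.

Given $B\in(0,\infty]$, define
$$v=\frac{\Pi_Bg}{\sqrt n},\quad A=\Big\langle v-\frac g{\sqrt n},\,e(0)\Big\rangle,\quad\nu=\mathbb E\,\pi(v),\quad\bar A=\mathbb EA=\langle\nu,\rho(0)\rangle,\quad a(w)=\frac{\|w\|}B .$$
By Moreau's decomposition, $g/\sqrt n-v$ is the projection of $g/\sqrt n$ onto the polar cone, and it is orthogonal to $v$. As in [11], we obtain concentration from the fact that projections are contractions. Both $\pi(v)$ and $A/|e(0)|$ are $n^{-1/2}$-Lipschitz in $g$. In particular,
$$\frac{d(B)-3}n\le|\nu|^2\le\frac{d(B)}n .\tag{1}$$

**Lemma A.2.** *(a) We have $A\ge0$, and for every $w\in\mathbb R^p$,*
$$\langle g,e(w)\rangle/\sqrt n\le\langle\pi(v),\rho(w)\rangle+(a(w)-1)A .\tag{2}$$
*(b) If $B<\infty$, then $\bar A\ge\nu_0/2$.*

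*(c) If $B\le B'$ and $\nu'$ corresponds to $B'$, then $|\nu'-\nu|^2\le(d(B')-d(B))/n$.*

*Proof.* (a) Let $v^\circ=g/\sqrt n-v$. Since $e(0)\in\mathcal C_B$, we have $A\ge0$. The linear function $w\mapsto\langle v^\circ,e(w)-e(0)\rangle$ is at most $A$ on the ball of radius $B$, so it is at most $a(w)A$ everywhere. Thus $\langle v^\circ,e(w)\rangle\le(a(w)-1)A$, which gives (2).

(b) By convexity, $\mathbb Ev=\nu_0e(\bar w)$ for some $\|\bar w\|\le B$, and $-\mathbb Ev=\mathbb Ev^\circ$ lies in the polar cone. Hence $\langle\mathbb Ev,e(-\bar w)\rangle\ge0$, and
$$2\bar A=\langle\mathbb Ev,e(\bar w)+e(-\bar w)\rangle\ge\nu_0|e(\bar w)|^2\ge\nu_0 .$$

(c) Since $\Pi_Bg\in\mathcal C_{B'}$,
$$|\Pi_{B'}g-\Pi_Bg|^2\le|g-\Pi_Bg|^2-|g-\Pi_{B'}g|^2=|\Pi_{B'}g|^2-|\Pi_Bg|^2 .$$
Take expectations, and use Jensen's inequality and the Lipschitz property of $\pi$. ∎

### A.2 The bound for all predictors (Theorem 3.1)

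The first part of the next lemma follows the argument of [15, Theorem 1], with the complexity functional supplied by (2). The second part is a form of the approximate kinematic formula of [2].

**Lemma A.3.** *Fix $B\in(0,\infty]$ and $\epsilon\in(0,1]$. With probability at least $1-Ce^{-cn\epsilon^2}$, every $w$ satisfies*
$$(1-3\epsilon)|\rho(w)|\le\sqrt{L_{\mathbf S}(w)}+\langle\nu,\rho(w)\rangle+(a(w)-1)\bar A+\epsilon|a(w)-1| .\tag{3}$$
*If $d(B)\ge n(1+\epsilon)$, then also $\Pr(\|\hat w\|>B)\le Ce^{-cn\epsilon^2}$.*

*Proof.* Apply the first part of Lemma A.1 with $u$ on the unit sphere and $e$ in $\{e(w)/|e(w)|:\|w\|\le N\}$. Take $\psi$ to be the sum of the last three terms of (3), divided by $|e(w)|$. This is a continuous function of $e(w)/|e(w)|$, which determines $w$.

With the stated probability, $|h|/\sqrt n\ge1-\epsilon$, $|\pi(v)-\nu|\le\epsilon$ and $|A-\bar A|\le\epsilon$. On that event, (2) gives $\min\max\phi\ge1-2\epsilon$. So $\min\max\Phi\ge1-2\epsilon$ with at least the same probability. Intersect with $\{z\le\epsilon\sqrt n\}$ and let $N\to\infty$ to get (3).

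If $\|\hat w\|>B$, the compact convex set $\{Ge(w):\|w\|\le B\}$ omits the origin. Some unit vector $u$ then has $u^{\mathsf T}Ge>0$ for all unit $e\in\mathcal C_B$. Apply the second part of Lemma A.1 to these sets of unit vectors, with $\psi=0$. Since $\Pr(z\ge0)=\frac12$,
$$\Pr(\|\hat w\|>B)\le2\Pr(|h|\ge|\Pi_Bg|).$$
We may assume $n\epsilon^2\ge10$. Then $\mathbb E|\Pi_Bg|\ge\sqrt{d(B)-1}\ge(1+\epsilon/4)\sqrt n$, and concentration finishes the proof. ∎

*Proof of Theorem 3.1.* For $\epsilon\in(0,1]$, choose a finite $B_\epsilon$ with $d(B_\epsilon)=n(1+\epsilon)$, or set $B_\epsilon=\infty$ if there is none. Use $B=B_\epsilon$. In both cases $|\nu|^2\le1+\epsilon$, and with probability at least $1-Ce^{-cn\epsilon^2}$ we have (3) and $\|\hat w\|\le B$.

Put $\hat\nu=\rho(\hat w)/|\rho(\hat w)|$. Since $a(\hat w)\le1$, $\bar A\ge0$ and $|\rho(\hat w)|\ge1$, inequality (3) at $\hat w$ gives $\langle\nu,\hat\nu\rangle\ge1-4\epsilon$. Therefore
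$$|\nu-\hat\nu|\le3\sqrt\epsilon .\tag{4}$$
For general $w$ we have $a(w)\le\alpha(w)$, so
$$(a(w)-1)\bar A\le(\alpha(w)-1)\langle\nu,\rho(0)\rangle,\qquad|a(w)-1|\le1+\alpha(w).$$
Insert these bounds in (3) and replace $\nu$ by $\hat\nu$ using (4). The error terms total at most $C\sqrt\epsilon\,(|\rho(w)|+\alpha(w))$. Finally, take $\epsilon=C\sqrt{\log(2/\delta)/n}$. If this exceeds $1$, the theorem follows from Cauchy–Schwarz once its constant is large enough. ∎

## B Proofs for Section 4

### B.1 The critical radius

Assume that the problem is $K$-bounded and $n\ge C$. From now on, $B$ is a finite radius with $d(B)=n$, and $v,A,\nu,\bar A,a$ refer to this radius.

**Lemma B.1.** *We have $1-3/n\le|\nu|\le1$, $\ \nu_0\ge1/(2K)$, and $1/(4K)\le\bar A\le2K$. There is $T\ge18K$, depending only on $K$, such that with probability at least $1-Ce^{-cn}$ every interpolator with $a(w)\le2K$ has $|e(w)|\le T$.*

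*Proof.* The first claim follows from (1). Take $\sqrt\epsilon=1/(8K)$. For large $n$, the event (4) for the radius $B_\epsilon\ge B$ has probability greater than $\frac12$, so it meets the event $\{\hat\nu_0\ge1/K\}$. Together with Lemma A.2(c), this gives $\nu_0\ge1/K-4\sqrt\epsilon=1/(2K)$. The bounds on $\bar A$ follow from Lemma A.2(b) and $|\rho(0)|\le2K$.

Finally, $\langle\nu,\rho(w)\rangle\le1+\sqrt{1-\nu_0^2}\,|\rho(w)|\le1+(1-c)|\rho(w)|$. Applying (3) with a sufficiently small constant $\epsilon$ gives the last claim. ∎

Define
$$\nu_\star=\frac\nu{|\nu|},\qquad\rho_\star=\frac\nu{\nu_0},\qquad\tau=|\rho_\star|\le2K,$$
$$\Delta(w)=|\rho(w)|-\langle\nu_\star,\rho(w)\rangle,\qquad D(w)=|\rho(w)-\rho_\star|,$$
and the compact convex sets $\mathcal W=\{w:|e(w)|\le T\}$ and $\mathcal W'=\{w\in\mathcal W:a(w)\le2\}$.

The zeroth coordinate of $\rho(w)-\rho_\star$ vanishes, and that of $\nu_\star$ is $1/\tau$. Hence $\rho(w)$ is at distance at least $D(w)/\tau$ from the line spanned by $\nu_\star$. Using $1-\cos\varphi\ge\frac12\sin^2\varphi$, we get
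$$\Delta(w)\ge\frac{D(w)^2}{2\tau^2|\rho(w)|}\ge2\eta_0D(w)^2\quad\text{on }\mathcal W,\qquad\text{where }\eta_0=\frac1{16K^2T}.\tag{5}$$

### B.2 Gaussian comparison in expectation

For $\eta\in(0,\eta_0]$, let
$$F(w)=\bar A\,(a(w)-1)+\eta\,(a(w)-1)^2 .$$
Since $\eta\le\bar A/2$, this is a convex nondecreasing function of $\|w\|$. For a constant $c_1>0$, define
$$\begin{aligned}
U&=\min_{w\in\mathcal W}\Big[F(w)+\sqrt{L_{\mathbf S}(w)}-\Delta(w)+\eta D(w)^2\Big],\\
H(u)&=\min_{w\in\mathcal W'}\Big[F(w)+u^{\mathsf T}Ge(w)/\sqrt n\Big],\\
V&=\max_{|u|\le2}\Big[H(u)+c_1(|u|-1)^2\Big].
\end{aligned}$$
By (5) and the minimax theorem,
$$U\le\min_{w\in\mathcal W'}\Big[F(w)+2\sqrt{L_{\mathbf S}(w)}\Big]=\max_{|u|\le2}H(u)\le V .\tag{6}$$

**Lemma B.2.** *There is a choice of $c_1>0$, depending only on $K$, for which $\mathbb EU\ge-C/(\eta n)$ and $\mathbb EV\le C/n$.*

*Proof.* Put
$$\zeta=|\pi(v)-\nu_\star|+|A-\bar A|+\big||h|/\sqrt n-1\big|,\qquad\text{so that}\qquad\mathbb E\zeta^2\le C/n .$$

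*Lower bound on $U$.* Apply the first part of Lemma A.1 with $|u|=1$, $e\in e(\mathcal W)$ and $\psi=F-\Delta+\frac\eta2D^2$. Because $\big||e(w)|-\tau\big|\le D(w)$,
$$\frac{z|e(w)|}{\sqrt n}\le\frac{z\tau}{\sqrt n}+\frac\eta2D(w)^2+\frac{z^2}{2\eta n}.$$
Hence $\mathbb E\min\max\Phi\le\mathbb EU+1/(2\eta n)$.

On the other side, (2) gives, with the argument $w$ suppressed,
$$\begin{aligned}
\max_u\phi&\ge\Big(\frac{|h|}{\sqrt n}-1\Big)|\rho|+\langle\nu_\star-\pi(v),\rho\rangle+(a-1)(\bar A-A)+\eta(a-1)^2+\frac\eta2D^2\\
&\ge\Big(\frac{|h|}{\sqrt n}-1\Big)\tau+\langle\nu_\star-\pi(v),\rho_\star\rangle-\zeta D-\zeta|a-1|+\eta(a-1)^2+\frac\eta2D^2\\
&\ge\Big(\frac{|h|}{\sqrt n}-1\Big)\tau+\langle\nu_\star-\pi(v),\rho_\star\rangle-\frac{\zeta^2}\eta .
\end{aligned}$$
The last line does not depend on $w$. Its first term has mean at least $-\tau/n$, and its second has mean $\tau(1-|\nu|)\ge0$. This proves the first claim.

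*Upper bound on $V$.* Apply the second part of Lemma A.1 with $|u|\le2$, $e\in e(\mathcal W')$ and
$$\psi=F+c_1(|u|-1)^2+(|e|-\tau)^2 .$$
For $|u|\le2$,
$$\frac{z|u||e|}{\sqrt n}+(|e|-\tau)^2\ge\frac{z|u|\tau}{\sqrt n}-\frac{z^2}n .$$
Evaluate at a measurable maximizer in the definition of $V$. This maximizer is independent of $z$, so $\mathbb E\max\min\Phi\ge\mathbb EV-1/n$.

Let $J=\tau(|h|/\sqrt n-|v|)$. Then $|J|\le C\zeta$ and $\mathbb EJ\le\tau(1-|\nu|)\le C/n$. It therefore suffices to show
$$\min_e\phi\le J+C\zeta^2\qquad\text{for every }|u|\le2 .\tag{7}$$
Write $\chi=|u|$ and bound $\langle h,u\rangle$ by $\chi|h|$.

First suppose $\zeta\le1/(4K)$. Then $v_0\ge1/(4K)$ and $v=v_0e(w_g)$ for some $\|w_g\|\le B$. Moreover, $|e(w_g)|\le8K$ and $\big||e(w_g)|-\tau\big|\le C\zeta$. For $|\xi|\le1$, take
$$w=(1+\xi)w_g,\qquad e=e(w)=(1+\xi)e(w_g)-\xi e(0).$$
Then $|e|\le18K$, so $w\in\mathcal W'$. We also have
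$$F(w)\le\bar A\xi+\xi^2,\qquad\big||e|-\tau\big|\le C(\zeta+|\xi|),$$
$$\langle g,e\rangle/\sqrt n=\langle v,e\rangle+\xi A,\qquad|v||e|\le\langle v,e\rangle+C\xi^2 .$$
The equality uses the orthogonality in Moreau's decomposition. The last inequality is Taylor's theorem at $e(w_g)$ for $|\cdot|$, whose Hessian has norm at most $1$ on $\{e_0=1\}$. Combining these four relations,
$$\begin{aligned}
\phi&\le\bar A\xi+\chi(J-\xi A)+C(\zeta^2+\xi^2)+c_1(\chi-1)^2\\
&\le J-\bar A\xi(\chi-1)+C_1\big(\zeta|\chi-1|+\zeta^2+\xi^2\big)+c_1(\chi-1)^2,
\end{aligned}$$
where $C_1$ depends only on $K$. Set $\kappa=\min\{1,1/(8KC_1)\}$, $c_1=\kappa/(16K)$ and $\xi=\kappa(\chi-1)$. Since $\bar A\ge1/(4K)$,
$$\phi\le J+C_1\zeta|\chi-1|+C_1\zeta^2-c_1(\chi-1)^2\le J+C\zeta^2 .$$

If instead $\zeta>1/(4K)$, take $w=0\in\mathcal W'$. Since $-\langle g,e(0)\rangle/\sqrt n=A-\langle v,e(0)\rangle$, we get $\phi\le C(1+\zeta)\le J+C\zeta^2$. This proves (7). ∎

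**Lemma B.3.** *If $V-U<c_1$, then*
$$a(\hat w)\le2,\qquad F(\hat w)\le V,\tag{8}$$
*and every interpolator $w\in\mathcal W$ satisfies*
$$\Delta(w)\le F(w)-F(\hat w)+\eta D(w)^2+(V-U).\tag{9}$$

*Proof.* Let $(\tilde w,\tilde u)$ be a saddle point of the convex–concave problem in (6). If $|\tilde u|=2$, then $V\ge H(\tilde u)+c_1\ge U+c_1$, which is excluded. So $\tilde u$ is an interior maximizer of the linear function $u\mapsto u^{\mathsf T}Ge(\tilde w)$, and hence $Ge(\tilde w)=0$. Therefore $\|\hat w\|\le\|\tilde w\|\le2B$ and $F(\hat w)\le F(\tilde w)=H(\tilde u)\le V$. Inequality (9) now follows from the definition of $U$. ∎

### B.3 The finite-sample comparison (Theorem 4.2)

Put $\epsilon=(n\delta)^{-1/2}$, which we may assume is smaller than any given constant depending on $K$. Let
$$\omega=\sqrt{\alpha-1}+\epsilon\le C,\qquad\eta_1=\eta_0\epsilon/\omega\le\eta_0 .$$
With suitable constants, the following hold together with probability at least $1-\delta$.

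- For both $\eta=\eta_0$ and $\eta=\eta_1$, we have $V-U\le C\epsilon^2/\eta<c_1$. This follows from Lemma B.2 and Markov's inequality, since $V-U\ge0$.
- For $\eta=\eta_0$, we have $V\le C\epsilon$. This follows from Chebyshev's inequality, since $V$ is $2T/\sqrt n$-Lipschitz in $G$.
- The event of Lemma B.1 occurs, and (3) holds with $C\epsilon$ in place of $\epsilon$.

Work on this event. By (8), every interpolator with $\|w\|\le\alpha\|\hat w\|$ has $a(w)\le2K$, so it lies in $\mathcal W$. For both values of $\eta$, it therefore satisfies
$$\Delta(w)\le F(w)-F(\hat w)+\eta D(w)^2+C\epsilon^2/\eta .\tag{10}$$

*The minimal-norm interpolator.* Taking $w=\hat w$ and $\eta=\eta_0$ in (10), and using (5), gives $D(\hat w)\le C\epsilon$. Next, $\bar A(a(\hat w)-1)\le F(\hat w)\le C\epsilon$ by (8). Inequality (3) at $\hat w$, with $|\nu|\le1$, gives $\bar A(a(\hat w)-1)\ge-C\epsilon$. Thus
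$$|\rho(\hat w)-\rho_\star|+\Big|\frac{\|\hat w\|}B-1\Big|\le C\epsilon .\tag{11}$$

*The other interpolators.* By monotonicity of $F$ in the norm and by (11),
$$F(w)-F(\hat w)\le(\alpha-1)a(\hat w)\big[\bar A+2\eta(\alpha a(\hat w)-1)\big]\le(\alpha-1)\bar A+C(\epsilon+\eta)\omega^2 .$$
Using (10) with $\eta_0$, together with (5), gives $D(w)\le C\omega$. Substituting this into (10) with $\eta_1$ gives
$$\Delta(w)\le(\alpha-1)\bar A+C\epsilon\omega .$$

Write $\rho=\rho(w)$, $\hat\rho=\rho(\hat w)$ and $\hat A=\langle\hat\nu,\rho(0)\rangle=(1+s\,t(\hat w))/|\hat\rho|$. By (11), both $|\hat\nu-\nu_\star|$ and $|\hat A-\bar A|$ are at most $C\epsilon$. Hence
$$|\rho|-\langle\hat\nu,\rho\rangle=\Delta(w)-\Delta(\hat w)+\langle\nu_\star-\hat\nu,\rho-\hat\rho\rangle\le(\alpha-1)\hat A+C\epsilon\omega .$$
Also $\bar\alpha-1=(\alpha-1)\hat A|\hat\rho|\ge c(\alpha-1)\ge0$. Multiply the last display by $|\hat\rho|\le T$ and apply Cauchy–Schwarz to the last two coordinates of the profiles:
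$$\cosh(\theta(w)-\theta(\hat w))-1\le|\rho||\hat\rho|-\langle\rho,\hat\rho\rangle\le\bar\alpha-1+C\epsilon\omega\le\big(\sqrt{\bar\alpha-1}+C\epsilon\big)^2 .$$
The function $r\mapsto\operatorname{arcosh}(1+r^2)=2\operatorname{arsinh}(r/\sqrt2)$ is $\sqrt2$-Lipschitz on $r\ge0$. The theorem follows. ∎

### B.4 The limiting worst-case risk (Theorem 4.1)

For some $K$, the problems are $K$-bounded for all large $n$. Limits of random quantities below are in probability. It suffices to argue along subsequences. By (11), we may therefore assume that $\|\hat w\|/B\to1$ and $t(\hat w)\to t_\infty$ for a constant $t_\infty$.

*Rotated samples.* Let $G_{01}=[E,Xb]$ be the first two columns of $G$. Decompose each predictor as $w=(s-t(w))b+w^\perp$, where $w^\perp$ is $\Sigma$-orthogonal to $b$. Then
$$Y-Xw=G_{01}(1,t(w))^{\mathsf T}-Xw^\perp ,$$
and $Xw^\perp$ involves only the other columns of $G$.

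For a fixed $2\times2$ orthogonal matrix $O$, replace $G_{01}$ by $G_{01}O$. Let $\hat w_O$ be the minimal-norm interpolator of the resulting sample. It has the same law as $\hat w$, so $\|\hat w_O\|/B\to1$, $L(\hat w_O)\to\ell$ and $t_O:=t(\hat w_O)\to t_\infty$. Moreover,
$$X\hat w_O^\perp=G_{01}O(1,t_O)^{\mathsf T}.\tag{12}$$

*Part (ii).* Fix $\beta>(1+t_\infty^2)^{-1/2}$, and choose $O$ so that $\beta O(1,t_\infty)^{\mathsf T}$ has first entry $1$. With probability tending to one, we can define $\beta_n$ and $t'$ by $\beta_nO(1,t_O)^{\mathsf T}=(1,t')^{\mathsf T}$. Then $\beta_n\to\beta$ and $t'=O_P(1)$. By (12),
$$w=(s-t')b+\beta_n\hat w_O^\perp$$
interpolates the original sample, and $L(w)=\beta_n^2L(\hat w_O)\to\beta^2\ell$. The difference $w-\beta_n\hat w_O$ is an $O_P(1)$ multiple of $b$, so $\|w\|/\|\hat w\|\to\beta$.

If $\alpha>1$, letting $\beta\uparrow\alpha$ proves the lower bound. If $\alpha=1$, use $\mathcal R(\alpha_n)\ge L(\hat w)$.

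If $t_\infty\ne0$, we could take $\beta<1$, contradicting the minimality of $\hat w$. So $t_\infty=0$, and the quantity $\bar\alpha$ associated with $\alpha_n$ tends to $\alpha$. Theorem 4.2 gives
$$\sqrt{\mathcal R(\alpha_n)}\le\cosh\big(\operatorname{arcosh}\sqrt\ell+\operatorname{arcosh}\alpha\big)+o_P(1),$$
which is the stated upper bound.

*Part (i).* Now $t_\infty=0$ and $\theta(\hat w)\to0$, so Theorem 4.2 again gives the upper bound. The lower bound is trivial if $s_\infty=0$ or $\alpha=1$, so assume neither holds.

Fix $k>0$, put $\beta=\sqrt{1+k^2}$, and let $O$ have first column $(1,k)^{\mathsf T}/\beta$. By (12), the predictor $w=m_+\hat w_O-m_-\hat w_{-O}$ interpolates provided that
$$\begin{pmatrix}1\\ s-m_+(s-t_O)+m_-(s-t_{-O})\end{pmatrix}=O\begin{pmatrix}m_++m_-\\ m_+t_O+m_-t_{-O}\end{pmatrix}.$$
This linear system in $(m_+,m_-)$ converges to a nonsingular one. With probability tending to one it has a solution, and
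$$m_++m_-\to\beta,\qquad m_+-m_-\to1-k/s_\infty .$$
Since $\|\hat w_{\pm O}^\perp\|_\Sigma\to0$, we get $L(w)\to1+k^2$. By the triangle inequality,
$$\|w\|/\|\hat w\|\le|m_+|+|m_-|+o_P(1)=\max\{\beta,\ |1-k/s_\infty|\}+o_P(1).$$
The maximum is less than $\alpha$ whenever $k<\min\{\sqrt{\alpha^2-1},\ (\alpha+1)s_\infty\}$. This proves the lower bound.

Finally, suppose the norms are uniformly convex with a common modulus. First take $k=s_\infty$, so that $m_\pm\to\beta/2$. Since $L(w)\to\beta^2$, the upper bound already proved forces $\|w\|/B\ge\beta-o_P(1)$. Thus $\|\hat w_O-\hat w_{-O}\|/(2B)\to1$. Uniform convexity, applied to $\hat w_O$ and $-\hat w_{-O}$, gives
$$\|\hat w_O+\hat w_{-O}\|/B\to0 .$$
The joint law of $(\hat w_O,\hat w_{-O})$ does not depend on $O$, so this holds for every $O$. For arbitrary $k$, write
$$w=(m_++m_-)\hat w_O-m_-(\hat w_O+\hat w_{-O}).$$
Then $\|w\|/\|\hat w\|\to\beta$ and $L(w)\to\beta^2$. Let $\beta\uparrow\alpha$. ∎

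### B.5 Sharpness (Proposition 4.3)

Write $X=(X_S,X_J)$, and take $\lambda=1$ except in (d). Given $w_S$, the shortest $w_J$ that completes it to an interpolator satisfies
$$|w_J|^2=(Y-X_Sw_S)^{\mathsf T}(X_JX_J^{\mathsf T})^{-1}(Y-X_Sw_S).\tag{13}$$
If $d_J=n^2$, then $X_JX_J^{\mathsf T}-I\to0$ in operator norm. In that case (13) equals $(1+o_P(1))|Y-X_Sw_S|^2$ uniformly in $w_S$, and any $w_J$ of length $O(\sqrt n)$ contributes $o(1)$ to the risk.

We also use the Marchenko–Pastur and Bai–Yin theorems [3]. For a standard Gaussian sample covariance matrix with aspect ratio $\gamma\in(0,1)$, the least eigenvalue tends to $(1-\sqrt\gamma)^2$. Below that point, the Stieltjes transform $m(\mu)$ of the limiting spectrum is the branch of $1/m=1/(1+\gamma m)-\mu$ with $m(0)=1/(1-\gamma)$.

In (a) and (b), take the Euclidean norm, $w^*=0$, $b=(1,0,\dots,0)$ and $\gamma=1-1/\ell$.

**(a)** Let $d_S=\lfloor\gamma n\rfloor$ and $d_J=n^2$. For $0\le\mu<(1-\sqrt\gamma)^2$, consider ridge regression with a negative penalty:
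$$u_\mu=(X_S^{\mathsf T}X_S-n\mu I)^{-1}X_S^{\mathsf T}Y .$$
Since $Y$ is standard Gaussian and independent of $X_S$, expanding in singular vectors gives
$$|u_\mu|^2\to\gamma(m+\mu m'),\qquad\tfrac1n|Y-X_Su_\mu|^2\to1-\gamma+\gamma\mu^2m' .$$
Put $q=\gamma m/(1+\gamma m)$, which ranges over $[\gamma,\sqrt\gamma)$. Then
$$\mu=\frac{(1-q)(q-\gamma)}q,\qquad\gamma m'=\frac{q^2}{(1-q)^2(\gamma-q^2)} .$$
The two limits become $q^2/(\gamma-q^2)$ and $\gamma(1-q)^2/(\gamma-q^2)$.

Comparing $\hat w$ with the completion of the least squares solution $u_0$ shows that $|\hat w|^2/n\to1-\gamma$ and $|X_S(\hat w_S-u_0)|^2=o_P(n)$. Hence $|\hat w_S-u_0|\to0$ and $L(\hat w)\to1/(1-\gamma)=\ell$.

Now write $\tanh\theta_0=\sqrt\gamma$ and $q=\sqrt\gamma\tanh\theta$, with $\theta\ge\theta_0$. The completion of $u_\mu$ has limiting risk $\cosh^2\theta$. Its norm divided by $|\hat w|$ tends to
$$(1-q)\cosh\theta\cosh\theta_0=\cosh(\theta-\theta_0).$$
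For $\alpha>1$, let $\theta\uparrow\theta_0+\operatorname{arcosh}\alpha$. For $\alpha=1$, the two bounds of Theorem 4.1(ii) already coincide.

**(b)** Let $d_S=1$ and $d_J=\lfloor n/\gamma\rfloor$. The matrix $(X_JX_J^{\mathsf T})^{-1}$ is independent of $(Y,X_S)$, has operator norm $O_P(1)$, and has normalized trace tending to $\ell$. So (13) equals $(1+o_P(1))\,n\ell(1+w_S^2)$ uniformly in $w_S$. It follows that $\hat w_S\to0$, $|\hat w|^2/n\to\ell$ and $L(\hat w)\to1+\gamma\ell=\ell$.

Every interpolator with $|w|\le\alpha|\hat w|$ has $1+w_S^2\le\alpha^2+o_P(1)$ and $|w_J|^2/d_J\le\alpha^2\gamma\ell+o_P(1)$. Adding these gives $\mathcal R(\alpha)\le\alpha^2\ell+o_P(1)$.

**(c)** Let $d_S=1$, $d_J=n^2$ and $w_S^*=s>0$, with the norm $\|w\|=\max\{|w_S|/s,\ |w_J|/\sqrt n\}$. The least norm of an interpolator with a given $w_S$ is
$$(1+o_P(1))\max\Big\{|w_S|/s,\ \sqrt{1+(w_S-s)^2}\Big\},$$
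uniformly in $w_S$. The maximum has minimum value $1$, attained only at $w_S=s$. So $\|\hat w\|\to1$ and $\hat w$ is consistent. Every interpolator in the enlarged ball has $|w_S|\le\alpha s+o_P(1)$, which gives $\mathcal R(\alpha)\le1+(\alpha+1)^2s^2+o_P(1)$. Combine this with Theorem 4.1(i).

**(d)** Take the Euclidean norm, $d_S=1$ and $w^*=0$, so that $\bar\alpha=\alpha$. For fixed $n$, send $d_J\to\infty$ and then $\lambda\to0$. In this limit the junk block contributes no risk, and $\hat w_S$ is the least squares solution $u_0$. By (13), the admissible values of $w_S$ are those with $|Y-X_Sw_S|\le\alpha|Y-X_Su_0|$. The largest value $\theta_{\max}$ of $\theta(w)$ therefore satisfies
$$\sinh\theta_{\max}=|u_0|+\sqrt{\alpha^2-1}\,\frac{|Y-X_Su_0|}{|X_S|},\qquad\text{while}\qquad\sinh\theta(\hat w)=|u_0| .$$
The variables $u_0|X_S|$, $|X_S|^2$ and $|Y-X_Su_0|^2$ are independent, with laws $\mathcal N(0,1)$, $\chi_n^2$ and $\chi_{n-1}^2$. By the delta method,
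$$\sqrt n\,\big(\theta_{\max}-\theta(\hat w)-\operatorname{arcosh}\alpha\big)\ \Longrightarrow\ \frac{\sqrt{\alpha^2-1}\,Z_1-(\alpha-1)|Z_2|}\alpha ,$$
where $Z_1,Z_2$ are independent standard Gaussians. The limit exceeds $1$ with positive probability. A diagonal choice of finite $d_J$ and positive $\lambda$ for each $n$ gives the same limit within Setting B. ∎
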